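# On the polynomial inapproximability of sparsest input-connectivity for controllability of linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how cheaply a linear system with a known state matrix can be wired to its inputs. The admissible input-to-state connections are prescribed, their gains are free, and a cheapest subset that allows controllability is sought. For structural controllability this problem has a 2-approximation. For controllability itself we prove that, unless FPT = W[1], no deterministic polynomial time algorithm approximates the optimum within $d^{1/32-\varepsilon}$, where $d$ is the number of states. Under the randomized form of that hypothesis, randomized algorithms cannot achieve $d^{1/13-\varepsilon}$. Both bounds hold for unit costs and for consensus dynamics on weighted acyclic networks. We also give a randomized algorithm with expected ratio $O(\sqrt d)$. The lower bounds use neither probabilistically checkable proofs nor the Projection Games Conjecture. Under FPT ≠ W[1], the same construction gives polynomial inapproximability for the common wiring of several structured systems and for minimum label perfect matching.

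**Keywords:** controllability, input selection, matching, hardness of approximation, parameterized complexity.

## 1. Introduction

A large network is usually steered through a limited set of physical links. A transmitter reaches only some of the vehicles in a formation, and a campaign reaches only some members of a community. Each link has a price, so the designer wants the cheapest set of links through which the network can be controlled.

Dey, Balachandran and Chatterjee [1] posed this question for a prescribed set of admissible links and approached it through structural controllability. They solved three classes of instances exactly and gave a 2-approximation for all instances. They also observed that selecting links can be easier than selecting whole inputs.

Structural theory treats the nonzero entries of the state matrix as independent. When many agents share the same local dynamics, the state matrix can have repeated eigenvalues, and a structurally sufficient wiring may fail to control the actual system. We therefore study the question of [1] for *the state matrix itself*. To our knowledge, the strongest published lower bound for it is the logarithmic one of Olshevsky [2]. For the selection of whole inputs, a logarithmic ratio is achievable.

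We show that the selection of links is far harder.

- Unless FPT = W[1], the sparsest wiring cannot be approximated within $d^{1/32-\varepsilon}$ in deterministic polynomial time. Under the randomized version of this hypothesis the exponent improves to $1/13-\varepsilon$, and randomized algorithms are excluded too (Theorem 4.1).
- For every rational state matrix and all non-negative costs, a randomized polynomial time algorithm has expected ratio $O(\sqrt d)$ (Theorem 4.10).

Under the randomized hypothesis, the best attainable ratio thus lies between two fixed powers of $d$. We do not determine the exponent.

The main idea concerns the bijections of $\{0,1\}^r$ obtained by permuting coordinates. One such bijection can store any constant number of labels of $\Theta(r)$ bits each, although its table has only $2^r$ entries. It has a small certificate for each stored label. In contrast, no large matching has a small certificate for many conflicting labels. Controllability of a repeated eigenvalue is a matching condition, and so it can enforce exactly this structure.

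The problem and the earlier work are described in §2, and the known tools in §3. The results and constructions are in §4, two examples are in §5, and all proofs are in §6.

## 2. Problem Formulation

We write $[n]=\{1,\dots,n\}$. The restriction of a string $a$ to a set $T$ of coordinates is $a|_T$. Logarithms and Shannon entropies $H(\cdot)$ are in base 2.

### 2.1. Model of the linear system

Consider
$$\dot x(t)=\bar A x(t)+\bar B u(t),\qquad x(t)\in\mathbb R^d,\quad u(t)\in\mathbb R^m,$$
where $\bar A\in\mathbb Q^{d\times d}$ is given. An *input-connection* is a pair $(u_j,v_i)$ consisting of an input and a state. It corresponds to the entry $\bar B_{ij}$. A set $E$ of admissible connections is prescribed.

A set $F\subseteq E$ is *feasible* if $(\bar A,\bar B)$ is controllable for some real $\bar B$ that vanishes outside $F$. Almost every such $\bar B$ then works. As in [1], the full set $E$ is assumed to be feasible.

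A *consensus network* is a digraph on the states with positive weights $c_{ij}$ on its arcs $j\to i$, with uncontrolled dynamics $\dot x_i=\sum_jc_{ij}(x_j-x_i)$.

### 2.2. Problem statement

Given $\bar A$, $E$ and rational costs $w_e\ge0$, the problem is
$$\text{minimize}\ \sum_{e\in F}w_e\quad\text{over feasible }F\subseteq E.\tag{$\mathcal Q$}$$
Its unit cost case is
$$\text{minimize}\ |F|\quad\text{over feasible }F\subseteq E.\tag{$\mathcal Q'$}$$
These are Problems $\mathcal P_1$ and $\mathcal P_1'$ of [1], with controllability in place of structural controllability.

An algorithm *has ratio* $\rho$ if it returns a feasible set costing at most $\rho$ times the optimum. A randomized algorithm need only do so with probability $1/2$. By Markov's inequality, expected ratio $\rho$ implies ratio $2\rho$.

**Related work:** The structural problem was introduced in [1], and further tractable classes were found by linear programming in [3]. For a numerical state matrix, Olshevsky [2] encoded hitting set in left eigenvectors and proved NP-hardness of approximation within $c\log d$. We also encode constraints in left eigenvectors, but we use eigenspaces of large dimension. Zhang and Zhou [4] characterized feasible patterns by independent matchings. They approximated the sparsest input matrix with a given number of columns, without a prescribed set of links. Ballotta and Joseph [5] study the selection of whole columns of a given input matrix.

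The usual source of strong hardness for covering problems is Label Cover. Its known hardness factors are subpolynomial [6], and fixed polynomial factors are commonly derived from the Projection Games Conjecture [7]. Our route is closer in spirit to Lin's reduction [8], which creates a gap directly from a W[1]-hard problem. We start from the theorem of Guruswami, Ren and Sandeep [9].

Several ingredients are classical. Our coordinate permutations are a multi-output form of the long code [10]. The entropy estimate follows the proof of Shearer's inequality [11], and the derandomization is two-point sampling [12]. The algorithm combines randomized rounding with a matroid sampling argument of the kind used by Karger [13].

## 3. Background

Let $\lambda$ be an eigenvalue of $\bar A$ with geometric multiplicity $k_\lambda$. Let the rows of $W_\lambda\in\mathbb C^{k_\lambda\times d}$ form a basis of its left eigenspace. The *column* of a connection $(u_j,v_i)$ is the $i$th column of $W_\lambda$, and $\operatorname{rk}_\lambda(F)$ is the rank of the columns of $F$. A *$\lambda$-basis* is a set of $k_\lambda$ connections with distinct inputs and linearly independent columns.

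The following criterion is from [4]. A short proof is included in §6.

**Proposition 3.1.** *A set $F$ is feasible if and only if it contains a $\lambda$-basis for every eigenvalue $\lambda$.*

Partition the inputs into groups. For a set $J$ of groups, let $\delta(J)$ be the set of connections whose inputs lie in these groups. The matroid intersection theorem [14] gives the following.

**Theorem 3.2.** *The largest subset of $F$ that has independent columns and uses each group at most once has size $\min_J\big(|J|+\operatorname{rk}_\lambda(F\setminus\delta(J))\big)$.*

Given a rank oracle, a cheapest $\lambda$-basis can be found in polynomial time, and the convex hull $Q_\lambda$ of the $\lambda$-bases has a polynomial time separation oracle [14]. The rank oracle is available in exact arithmetic. One factors the characteristic polynomial over $\mathbb Q$ [15] and computes in $\mathbb Q[s]/(\varphi)$ for each irreducible factor $\varphi$.

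A *2-CSP* has $K$ variables, a finite set of labels, and constraints. Each constraint specifies the allowed pairs of labels for two distinct variables. Lists $L_1,\dots,L_K$ of labels *satisfy* the instance if every constraint on $(j,j')$ has an allowed pair in $L_j\times L_{j'}$. The instance is *$h$-list satisfiable* if it is satisfied by lists of size at most $h$.

**Theorem 3.3** ([9]). *For every fixed $h\ge1$, it is W[1]-hard, with parameter $K$, to distinguish satisfiable 2-CSP instances from instances that are not $h$-list satisfiable.*

An algorithm is *fixed-parameter* if its running time is $f(K)$ times a polynomial in the input size, with degree independent of $K$. We use two standard hypotheses.

- **(H)** FPT ≠ W[1].
- **(RH)** Some problem in W[1] has no bounded-error randomized fixed-parameter algorithm.

They follow from the Exponential Time Hypothesis and from its randomized version, respectively [16].

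## 4. Main Results

**Theorem 4.1.** *Fix $\varepsilon>0$.*

1. *Under (H), no deterministic polynomial time algorithm for $(\mathcal Q')$ has ratio $d^{1/32-\varepsilon}$.*
2. *Under (RH), no randomized polynomial time algorithm for $(\mathcal Q')$ has ratio $d^{1/13-\varepsilon}$.*

*Both statements hold for acyclic consensus networks with one root and three layers, in which each state has at most one admissible connection.*

The reduction has three steps. In §4.1 we create the gap for an auxiliary matching problem. In §4.2 we express that problem through input-connections, and in §4.3 we build the system.

### 4.1. A gap from perfect matchings

Fix a rational $\eta\in(0,1/100)$ and put $h=\lceil\eta^{-2}\rceil$. Let $\Pi$ be a 2-CSP with $K$ variables. We may assume that it has at least one constraint and that every constraint allows some pair.

Let $n$ be an upper bound on $K$, on the number of labels, and on the total number of allowed pairs. We take the label set to be $[n]$. Put
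$$r=4C\lceil\log n\rceil,\qquad N=2^r,$$
where the integer $C=C(\eta)$ is large enough that
$$n^{h+10}\le N^\eta\qquad\text{and}\qquad n<e^{\eta^4r}.\tag{4.1}$$
Increasing $n$ if necessary, we assume $n\ge\max\{r,3000\}$. It is essential that $N\le(2n)^{4C}$ is a polynomial in $n$ *whose degree does not depend on $K$*.

Choose sets $S_1,\dots,S_n\subseteq[r]$ with
$$|S_\ell|=r/2,\qquad |S_\ell\cap S_{\ell'}|\le\Big(\frac14+\frac{\eta^2}{2}\Big)r\quad(\ell\ne\ell').\tag{4.2}$$
By Hoeffding's inequality for sampling without replacement [17], each chosen set excludes at most a fraction $e^{-\eta^4r}$ of the $(r/2)$-subsets. By (4.1), greedy selection therefore succeeds, in time polynomial in $N$.

A *template* is a tuple $(T_1,\dots,T_K)$ of $(r/2)$-subsets of $[r]$. Two templates are equivalent if a permutation of $[r]$ maps one to the other. An equivalence class is determined by the sizes of the $2^K$ cells of the Venn diagram. We can therefore list a set $\mathcal T$ of representatives, with
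$$|\mathcal T|\le(r+1)^{2^K}.\tag{4.3}$$

Fix a template. A *token* is a tuple
$$(j,\alpha,\ell,\beta),\qquad j\in[K],\quad \alpha\in\{0,1\}^{T_j},\quad \ell\in[n],\quad \beta\in\{0,1\}^{S_\ell}.$$
Its *class* is $(j,\alpha)$. There are $K\sqrt N$ classes, each with $n\sqrt N$ tokens. For $a,b\in\{0,1\}^r$ write
$$z_{j\ell}(a,b)=(j,\ a|_{T_j},\ \ell,\ b|_{S_\ell}).$$

A set $Z$ of tokens assigns to each pair $(a,b)$ the lists
$$L_j(a,b)=\{\ell:\ z_{j\ell}(a,b)\in Z\}.$$
Let $G_Z$ be the bipartite graph on two copies of $\{0,1\}^r$ in which $(a,b)$ is an edge when these lists satisfy $\Pi$.

**Lemma 4.2.** *If $\Pi$ is satisfiable, then for some template in $\mathcal T$ there is a set $Z$, with exactly one token in each class, such that $G_Z$ has a perfect matching.*

**Lemma 4.3.** *Suppose that $\Pi$ is not $h$-list satisfiable. For every template, if $G_Z$ has a matching with $N/2$ edges, then $|Z|\ge N^{3/4-2\eta}$.*

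The two cases require $K\sqrt N$ and nearly $N^{3/4}$ tokens, respectively. This is the source of the gap.

### 4.2. From tokens to input-connections

A token serves many edges of a matching, whereas a connection is used at most once in a $\lambda$-basis. We therefore give each token many copies, and let different eigenvalues use the copies in different arrangements.

Let $q$ be a positive integer, specified below. We build an acyclic digraph $D$ with a *source* for each $a\in\{0,1\}^r$ and a *sink* for each $b\in\{0,1\}^r$. Its other nodes are *interior*. A *segment* is a directed path of $q$ interior nodes, all carrying the same token.

Each pair $(a,b)$ is joined by its own block, which has one stage for each constraint of $\Pi$.

- The stage of a constraint on $(j,j')$ has one branch for each allowed pair $(\ell,\ell')$. This branch is a segment carrying $z_{j\ell}(a,b)$, followed by a segment carrying $z_{j'\ell'}(a,b)$.
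- Arcs lead from $a$ to the start of every branch of the first stage, from the end of every branch to the start of every branch of the next stage, and from the end of every branch of the last stage to $b$.

Thus $(a,b)$ is an edge of $G_Z$ exactly when some path from $a$ to $b$ carries only tokens of $Z$. There are at most $2nN^2$ segments.

The class of an interior node is the class of its token. Each class has at most $nqN^{3/2}$ nodes. Choose a prime $P$ with
$$nqN^{3/2}\le P\le2nqN^{3/2},$$
and add isolated interior nodes, carrying no token, until every class has exactly $P$ nodes.

The inputs and the admissible connections are:

- an input $u_0$ with one connection $e_0$;
- for each source $a$, an input $u_a$ with one connection $e_a$;
- for each interior node $\nu$, an input $u_\nu$ with an *idle* connection $e_\nu$ and a connection $e_{\nu,z}$ for every token $z$ in the class of $\nu$.

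Consequently,
$$m=1+N+K\sqrt NP\le2n\sqrt NP,\qquad |E|\le3n^2NP.\tag{4.4}$$

A *shuffle* is a permutation $\sigma$ of the interior nodes that preserves every class. Given $F\subseteq E$ and $\sigma$, a node $\nu$ carrying $z$ is *open* if $e_{\sigma(\nu),z}\in F$. We say that $F$ *passes* $\sigma$ if $D$ has $N$ source-to-sink paths, with distinct sources and distinct sinks, whose interior nodes are all open.

We use one of two families $\sigma_1,\dots,\sigma_p$ of shuffles.

- **(D)** Take $q=5nN$ and identify each class with $\mathbb Z_P$. Use the $p=P(P-1)$ maps $\nu\mapsto s\nu+s'$ with $s\ne0$, each applied to all classes at once.
- **(R)** Take $q=9r$. Use $p=N^{5/4}$ independent, uniformly random shuffles.

Put
$$\Lambda=\tfrac12PN^{3/4-2\eta}.$$

**Lemma 4.4.** *Suppose that $\Pi$ is not $h$-list satisfiable, and fix a template. In case (D), every $F$ that passes all the shuffles has $|F|\ge\Lambda$. In case (R), the same holds with probability at least $1-2^{-N}$.*

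### 4.3. The consensus network

The states form three layers.

1. The first layer is a *root*, which receives the connection $e_0$.
2. The second layer has one *relay* for every other connection, and the relay receives that connection.
3. For each $g\in[p]$, the third layer has a state $(g,*)$ and a state $(g,\nu)$ for every interior node or sink $\nu$ of $D$.

The root has an arc to every relay and to every state $(g,*)$. For each $g$ there are also the following arcs.

- The relay of $e_a$ has an arc to $(g,\mu)$ for every successor $\mu$ of $a$ in $D$.
- The relay of $e_{\sigma_g(\nu)}$ has an arc to $(g,\nu)$.
- If $\nu$ carries $z$, the relay of $e_{\sigma_g(\nu),z}$ has an arc to $(g,\mu)$ for every successor $\mu$ of $\nu$.

Number the relays $1,\dots,|E|-1$, and give the arc into relay $i$ weight $i$. Give the arcs into each state $(g,\cdot)$ equal weights that sum to $|E|+g$. Let $\bar A$ be the resulting consensus matrix. Its dimension is
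$$d=|E|+pm.\tag{4.5}$$

**Lemma 4.5.** *Every feasible set passes all of $\sigma_1,\dots,\sigma_p$. Conversely, a set that passes all these shuffles and contains $e_0$, every $e_a$ and every idle connection is feasible.*

Theorem 4.1 follows from Lemmas 4.2–4.5, as shown in §6.

**Remark 4.6.** On these instances, the single connection $e_0$ gives structural controllability.

The comparison in [1] between selecting links and selecting inputs is also reversed. Suppose that whole inputs are selected, each with all its admissible connections. For generic gains, $\sum_\lambda\operatorname{rank}(W_\lambda\bar B)$ is a monotone submodular function of the selected inputs, with integer values at most $d$. The greedy algorithm then has ratio $1+\ln d$ [18].

### 4.4. Two consequences

The first consequence stays within structural theory. It concerns a plant that can be in one of several configurations, all of which must be controllable through the same wiring. For a single configuration, [1] gives ratio 2.

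**Corollary 4.7.** *Suppose that we are given a set $E$ of admissible connections and at most $d$ structured $d\times d$ state matrices. We seek a smallest $F\subseteq E$ that makes each of them structurally controllable. The two lower bounds of Theorem 4.1 hold for this problem, under (H) and (RH) respectively.*

In *minimum label perfect matching*, each edge of a bipartite graph has a label, and one seeks a perfect matching with the fewest distinct labels. The earlier lower bounds known to us are subpolynomial [19].

**Corollary 4.8.** *Under (H), for every $\varepsilon>0$, no deterministic polynomial time algorithm for minimum label perfect matching has ratio $|V|^{1/8-\varepsilon}$, where $V$ is the vertex set.*

### 4.5. General case: an approximation algorithm

> **Algorithm 1.** Input: $\bar A$, $E$, $w$. Output: a feasible set $F$.
>
> 1. Minimize $\sum_ew_e\xi_e$ subject to $\xi\ge y^\lambda$ and $y^\lambda\in Q_\lambda$ for every eigenvalue $\lambda$.
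> 2. Put $t=\lceil\sqrt{2d}\,\rceil$. Include each $e$ in $F$ independently with probability $\min\{1,t\xi_e\}$.
> 3. For each $\lambda$ for which $F$ contains no $\lambda$-basis, add a cheapest $\lambda$-basis to $F$.

**Lemma 4.9.** *Let $y\in Q_\lambda$, $k=k_\lambda$ and $t>0$. Select each connection $e$ independently with probability $1-\exp(-ty_e)$. The probability that the selected set contains no $\lambda$-basis is at most $2k/t$.*

**Theorem 4.10.** *Algorithm 1 runs in polynomial time and always returns a feasible set. Its expected cost is at most $2\sqrt{2d}+1$ times the optimum of $(\mathcal Q)$.*

**Remark 4.11.** Two questions remain open here. One is the exact exponent, which under (RH) lies between $1/13$ and $1/2$. The other is whether a polynomial lower bound follows from P ≠ NP alone. Our reduction does not give this, because the number of templates is not polynomial when $K$ is large.

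## 5. Illustrative examples

*Example 1.* Take $\dot x_0=0$ and $\dot x_i=x_0-x_i$ for $i=1,2,3$, with three inputs and all connections admissible. One connection to the root gives structural controllability.

The actual matrix has the eigenvalue $-1$ with multiplicity three. Its left eigenvectors are the functionals $x_i-x_0$. The columns of the four states are $(-1,-1,-1)^\top$ and the three unit vectors, and any three of these are independent. The eigenvalue $0$ requires a connection to the root. The optimum of $(\mathcal Q')$ is therefore three: connect distinct inputs to the root and to two followers.

*Example 2.* This example shows why the matching condition creates a gap. Fix a variable $j$ and labels $\ell,\ell'$ with $|S_\ell\cap S_{\ell'}|=r/4$. We try to put both labels in $L_j(a,b)$ for every $a$ and some partner $b$ of $a$.

If partners may repeat, take $b=0$ for all $a$. Two tokens in each class $(j,\alpha)$ then suffice.

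Now require distinct partners. The $2^{r/2}$ strings with $a|_{T_j}=\alpha$ have $2^{r/2}$ partners. Only $r/4$ coordinates lie outside $S_\ell\cup S_{\ell'}$, so the partners have at least $2^{r/4}$ different restrictions to this union. They therefore have at least $2^{r/8}$ restrictions to one of the two sets. Each class $(j,\alpha)$ now needs at least $N^{1/8}$ tokens. Lemma 4.3 uses many conflicting labels to raise the exponent towards $1/4$.

## 6. Appendix

*Proof of Proposition 3.1.* By the Popov–Belevitch–Hautus test, $(\bar A,\bar B)$ is controllable if and only if $W_\lambda\bar B$ has rank $k_\lambda$ for every $\lambda$.

Treat the gains on $F$ as indeterminates, and expand a maximal minor of $W_\lambda\bar B$ by multilinearity. Each term chooses one connection for each input of the minor. Its coefficient is the determinant of the chosen columns, and different choices give different monomials. Hence some maximal minor is a nonzero polynomial exactly when $F$ contains a $\lambda$-basis. Finitely many nonzero polynomials are simultaneously nonzero at almost every real point. ∎

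*Proof of Lemma 4.2.* Let $(\ell_1,\dots,\ell_K)$ satisfy $\Pi$. The template $(S_{\ell_1},\dots,S_{\ell_K})$ is equivalent to some $(T_1,\dots,T_K)\in\mathcal T$. So there is a permutation $\pi$ of $[r]$ with $\pi(T_j)=S_{\ell_j}$ for all $j$.

Match each $a$ to the string $b$ given by $b_{\pi(i)}=a_i$. This is a bijection, and $a|_{T_j}$ determines $b|_{S_{\ell_j}}$. The tokens $z_{j\ell_j}(a,b)$ of the matched pairs therefore form a set $Z$ with exactly one token in each class. Every matched pair has $\ell_j\in L_j(a,b)$ for all $j$, so it is an edge of $G_Z$. ∎

*Proof of Lemma 4.3.* For every edge of $G_Z$, some list has more than $h$ labels. For each edge of the given matching, choose such a variable and $h$ labels from its list. There are at most $n^{h+1}$ possible choices. By (4.1), some variable $j$ and some set $L$ of $h$ labels are chosen on a submatching $M$ with
$$|M|\ge\frac{N}{2n^{h+1}}\ge N^{1-\eta}.$$

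Let $(a,b)$ be uniform on $M$, and put $U=a|_{T_j}$. Since $M$ is a matching, $H(a)=H(b)=\log|M|$. Only $r/2$ coordinates of $a$ lie outside $T_j$, so
$$H(b)\ge(1-\eta)r,\qquad H(U)\ge(\tfrac12-\eta)r.\tag{6.1}$$

Put $\gamma_i=H(b_i\mid U,b_1,\dots,b_{i-1})$. Then $0\le\gamma_i\le1$ and $\sum_i\gamma_i=H(b\mid U)$. For each $\ell\in L$, the token $z_{j\ell}(a,b)$ always lies in $Z$. By the chain rule, and because conditioning cannot increase entropy,
$$\log|Z|\ \ge\ H(U,b|_{S_\ell})\ \ge\ H(U)+\sum_{i\in S_\ell}\gamma_i.\tag{6.2}$$

Let $\theta_i$ be the fraction of labels $\ell\in L$ with $i\in S_\ell$. By (4.2),
$$\frac1r\sum_i\theta_i=\frac12,\qquad
\frac1r\sum_i\theta_i^2\le\frac1{2h}+\Big(1-\frac1h\Big)\Big(\frac14+\frac{\eta^2}2\Big)\le\frac14+\eta^2 .$$
The Cauchy–Schwarz inequality gives $\sum_i|\theta_i-\frac12|\le\eta r$. Averaging (6.2) over $\ell\in L$ and using (6.1), we obtain
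$$\begin{aligned}
\log|Z|&\ge H(U)+\sum_i\theta_i\gamma_i\ \ge\ H(U)+\tfrac12H(b\mid U)-\eta r\\
&\ge\tfrac12H(U)+\tfrac12H(b)-\eta r\ \ge\ (\tfrac34-2\eta)r.
\end{aligned}$$
This is the claimed bound. ∎

*Proof of Lemma 4.4.* Fix $F$ with $|F|<\Lambda$. For a token $z$, let $Y_z=\{\nu:e_{\nu,z}\in F\}$. Let $Z$ consist of the tokens with $|Y_z|\ge P/2$. Then
$$|Z|\le2|F|/P<N^{3/4-2\eta}.$$
By Lemma 4.3, $G_Z$ has no matching with $N/2$ edges.

Call a segment *light* if its token is not in $Z$, and *open* if all its nodes are open. If $F$ passes $\sigma$, fewer than $N/2$ of the $N$ paths carry only tokens of $Z$. The paths lie in different blocks. Hence
$$F\text{ passes }\sigma\ \Longrightarrow\ \text{at least }N/2\text{ light segments are open.}\tag{6.3}$$

*Case (D).* Choose $\sigma$ uniformly from the affine family. It sends two distinct nodes of a class to a uniformly random pair of distinct nodes of that class.

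Let $X$ be the number of open nodes in a given light segment. The $q$ indicators that sum to $X$ have mean less than $1/2$ and non-positive covariances. Thus $\mathbb EX<q/2$ and $\operatorname{Var}X\le q/4$. Chebyshev's inequality gives $\Pr[X=q]\le1/q$.

The expected number of open light segments is therefore at most $2nN^2/q=2N/5$. By (6.3), $F$ fails some shuffle of the family.

*Case (R).* Fix $N/2$ light segments, and reveal the images of their nodes under a uniform shuffle one at a time. At most $qN/2\le P/3$ images are revealed. Conditionally on the past, each node is therefore open with probability at most $(P/2)/(2P/3)=3/4$.

Since $(3/4)^q\le N^{-3}$, (6.3) and a union bound over the sets of $N/2$ light segments give
$$\Pr[F\text{ passes }\sigma]\le\big(2nN^2\cdot N^{-3}\big)^{N/2}\le2^{-N}.$$
So $F$ passes all $p=N^{5/4}$ shuffles with probability at most $2^{-N^{9/4}}$.

In this case $P\le18nrN^{3/2}$, so (4.1) and (4.4) give $|E|+1\le N^3$. The number of sets $F$ with $|F|<\Lambda$ is thus at most $2^{3r\Lambda}$, and
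$$3r\Lambda\le27nr^2N^{9/4-2\eta}\le N^{9/4-\eta}.$$
A union bound over $F$ finishes the proof. ∎

*Proof of Lemma 4.5.* The matrix $\bar A$ is triangular in the order of the layers. Its eigenvalues are $0$, the numbers $-i$ for the relays $i$, and $\lambda_g=-(|E|+g)$ for $g\in[p]$.

The eigenvalues $0$ and $-i$ are simple. Their left eigenvectors are the functionals $x_{\rm root}$ and $x_i-x_{\rm root}$. So $\{e_0\}$ is a $\lambda$-basis for each of them.

The eigenvalue $\lambda_g$ appears on the diagonal at the $m$ states $(g,\cdot)$. For each such state $s$ there is a left eigenvector $f^s$ that equals $1$ at $s$ and vanishes on the rest of the third layer. At a relay $i$ its value is
$$f^s_i=\frac{\bar A_{si}}{\lambda_g+i},$$
which is nonzero exactly when $i$ has an arc to $s$. Its value at the root is determined by the remaining equation, because $\lambda_g\ne0$. Take these vectors as the rows of $W_{\lambda_g}$.

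The row $(g,*)$ vanishes on all relays and is nonzero at the root. A $\lambda_g$-basis therefore consists of $e_0$ and one connection from each other input, such that the matrix $W'$ of these other connections on the rows $(g,\nu)$ is nonsingular.

Suppose that $F$ contains such a basis. Let each source $a$ own the input $u_a$, and let each interior node $\nu$ own the input $u_{\sigma_g(\nu)}$. A nonzero term in the expansion of $\det W'$ assigns a row to each input. This gives a bijection
$$\tau:\ \{\text{sources and interior nodes}\}\to\{\text{interior nodes and sinks}\}.$$
By the definition of the arcs, $\tau(a)$ is a successor of $a$. For an interior node $\nu$, either $\tau(\nu)=\nu$, or $\nu$ is open and $\tau(\nu)$ is a successor of $\nu$.

Iterate $\tau$ from a source. By injectivity, the iteration never meets a fixed point. Since $D$ is acyclic, it runs through open nodes to a sink. Again by injectivity, different sources reach different sinks. Hence $F$ passes $\sigma_g$. With Proposition 3.1, this proves the first assertion.

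For the converse, take $N$ paths that witness that $F$ passes $\sigma_g$. Choose $e_0$ and every $e_a$. Choose $e_{\sigma_g(\nu),z}$ for each interior node $\nu$ on a path, where $z$ is its token. For every other interior node $\nu$, choose $e_{\sigma_g(\nu)}$.

Each idle column of $W'$ has a single nonzero entry, in the row of its node. Delete these rows and columns. The remaining rows are the nodes on the paths other than the sources. The paths use different blocks, and each uses one branch in every stage. So every path node other than a sink has exactly one successor on the paths. The remaining matrix has exactly one nonzero entry in each row and column, and $W'$ is nonsingular. Proposition 3.1 shows that $F$ is feasible. ∎

*Proof of Theorem 4.1.* For a set $Z$ of tokens, let $F_Z$ contain all connections except the $e_{\nu,z}$ with $z\notin Z$. Under every shuffle, each node carrying a token of $Z$ is open. By Lemma 4.5, $F_Z$ is feasible whenever $G_Z$ has a perfect matching. Taking all tokens shows that $E$ is feasible, so the instances are valid.

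If $\Pi$ is satisfiable, Lemma 4.2 gives a template in $\mathcal T$ whose instance has optimum at most
$$1+N+2K\sqrt NP\ \le\ 3n\sqrt NP\ <\ \Lambda\,N^{-(1/4-3\eta)}.\tag{6.4}$$
If $\Pi$ is not $h$-list satisfiable, Lemmas 4.4 and 4.5 show that every template gives optimum at least $\Lambda$. In case (R) this fails with probability at most $|\mathcal T|\,2^{-N}\le2^{rK-N}<1/100$.

We next bound the dimension, using (4.1), (4.4) and (4.5). In case (D), $P\le10n^2N^{5/2}$, and so
$$d\le3n\sqrt NP^3\le3000\,n^7N^8\le N^{8+\eta}.$$
In case (R), $P\le18nrN^{3/2}$, and so
$$d\le3nN^{7/4}P\le54\,n^2rN^{13/4}\le N^{13/4+\eta}.$$

We may assume that $\varepsilon<1/32$. Choose $\eta$ so small that
$$(8+\eta)\big(\tfrac1{32}-\varepsilon\big)\le\tfrac14-3\eta,\qquad
\big(\tfrac{13}4+\eta\big)\big(\tfrac1{13}-\varepsilon\big)\le\tfrac14-3\eta .$$

Suppose that an algorithm as in part 1 or part 2 exists. Using (D) or (R), respectively, run it on the instance of each template in $\mathcal T$. Accept $\Pi$ if some run returns a feasible set of size less than $\Lambda$. Feasibility can be checked by Proposition 3.1. In the randomized case, repeat each run twice.

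The algorithm has ratio at most $N^{1/4-3\eta}$ on these instances. By (6.4), this procedure distinguishes the two cases of Theorem 3.3. It makes no error in part 1, and errs with probability at most $1/4$ in part 2.

By (4.3), its running time is $(r+1)^{2^K}n^{O(1)}$, with an exponent that depends only on $\eta$ and on the assumed algorithm. Since $r=O(\log n)$, we have $(r+1)^{2^K}\le f(K)\,n$ for a computable $f$. The procedure is therefore fixed-parameter, which contradicts (H) or (RH), respectively. ∎

*Proof of Corollary 4.7.* We use the standard criterion, as stated in [1, §3]. A structured pair is structurally controllable if and only if every state is accessible from an input and the rows of $[A\ B]$ can be matched to distinct columns through nonzero entries.

Let $A^{(g)}$ be the zero pattern of $\bar A-\lambda_gI$, for $g\in[p]$. A feasible $F$ contains $e_0$, because of the eigenvalue $0$, and so it makes all states accessible. It also gives $[\bar A-\lambda_gI\ \ \bar B]$ full row rank for suitable gains. Hence it makes every $A^{(g)}$ structurally controllable.

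Conversely, suppose that $F$ makes $A^{(g)}$ structurally controllable, and take a matching of the rows. The diagonal of $A^{(g)}$ vanishes at the states $(g,\cdot)$. So the row $(g,*)$ is matched to the root column, and each row $(g,\nu)$ is matched to the column of a relay with an arc to it. The row of that relay can then only be matched to its input. This gives a bijection $\tau$ as in the proof of Lemma 4.5, so $F$ passes $\sigma_g$.

Both bounds on the optimum in the proof of Theorem 4.1 therefore hold for this problem. ∎

*Proof of Corollary 4.8.* Build $D$ with $q=1$ and without isolated nodes. Put the sources and interior nodes on the left, and the interior nodes and sinks on the right. Add an edge for each arc of $D$, and an edge between the two copies of each interior node.

Label each arc that leaves an interior node by the token of that node. Give all other edges one common extra label.

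The perfect matchings are the bijections $\tau$ that describe systems of $N$ paths, as in the proof of Lemma 4.5. If $\Pi$ is satisfiable, then for some template $K\sqrt N+1<N^{1/2+\eta}$ labels suffice. If $\Pi$ is not $h$-list satisfiable, then every template requires at least $N^{3/4-2\eta}$ labels. The graph has at most $2N+4nN^2\le N^{2+\eta}$ vertices. Choose $\eta$ small and enumerate the templates as before. ∎

*Proof of Lemma 4.9.* The vector $y$ has total weight $k$ and weight at most $1$ at each input. It also satisfies $y(X)\le\operatorname{rk}_\lambda(X)$ for every $X\subseteq E$.

Start with each input in its own group, and merge two groups whenever their total weight is at most $1$. At the end there are at most $2k$ groups, each of weight at most $1$. If the selected set $F$ contains no $\lambda$-basis, Theorem 3.2 gives a set $J$ of groups with
$$\operatorname{rk}_\lambda(F\setminus\delta(J))<s,\qquad\text{where } s=k-|J|.$$

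Fix $J$ with $s\ge1$. Let each connection $e$ arrive at an independent exponential time of rate $y_e$, so that $F$ is the set of arrivals by time $t$. Suppose that the arrivals outside $\delta(J)$ currently have rank $s-i$, with $i\ge1$. The connections outside $\delta(J)$ that would increase this rank have total rate at least $k-|J|-(s-i)=i$.

The time needed to reach rank $s$ is thus stochastically dominated by a sum of independent exponential variables of rates $s,\dots,1$. This sum has the distribution of the maximum of $s$ independent exponential variables of rate $1$. It exceeds $t$ with probability at most $ke^{-t}$.

A union bound over $J$ shows that the failure probability is at most $k4^ke^{-t}\le e^{2k-t}$. The lemma is trivial for $t\le2k$. For $t>2k$ we have
$$e^{2k-t}\le\frac1{1+t-2k}\le\frac{2k}t,$$
as required. ∎

*Proof of Theorem 4.10.* The linear program is solvable in polynomial time by the ellipsoid method and the facts in §3. By Proposition 3.1, the output is feasible and the value $\omega$ of the program is at most the optimum of $(\mathcal Q)$.

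Step 2 has expected cost at most $t\omega$. A cheapest $\lambda$-basis costs at most $\sum_ew_ey^\lambda_e\le\omega$. Since $\min\{1,t\xi_e\}\ge1-\exp(-ty_e^\lambda)$, Lemma 4.9 shows that Step 3 adds this basis with probability at most $2k_\lambda/t$. As $\sum_\lambda k_\lambda\le d$, the total expected cost is at most
$$(t+2d/t)\,\omega\le(2\sqrt{2d}+1)\,\omega,$$
which proves the theorem. ∎
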